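# ONE SAFEGUARDED GAUSS-NEWTON STEP CAN REPLACE THE SVD IN FIRST-ORDER METHODS FOR NUCLEAR NORM MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods for nuclear norm minimization threshold the singular values of a new matrix at every iteration, and their usual theory requires each of these computations to be accurate. We show that a single warm-started, suitably scaled Gauss-Newton step violates the proximal inequality only by a telescoping term, provided that the part of the matrix it discards has norm at most the threshold. We enforce this condition by occasional Lanczos probes, which are all correct with any prescribed probability less than one, and we control the block size by random pruning. Given correct probes, constant step sizes and a convex problem with a primal-dual solution, the SVT algorithm, ADMM and primal-dual splitting converge almost surely from every starting point. The last two keep their $O(1/T)$ ergodic rate in expectation. For nonnegative smooth convex losses, the accelerated proximal gradient method keeps its $O(1/T^2)$ rate in expectation when its momentum is raised gradually. A linear rate holds for ADMM under strict complementarity and an error bound at a unique solution. Up to lower-order terms, an iteration costs on average two matrix-vector products for each singular value above $1-\eta$ times the threshold, where $\eta\in(0,1/4]$ is a free parameter.

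**Key words.** singular value thresholding, Gauss-Newton methods, warm start, inexact proximal methods, ADMM

**AMS subject classification.** 65F15, 65K05, 90C06, 90C25

## 1. Introduction.

Convex models for matrix completion, robust principal component analysis and related tasks promote low rank through the nuclear norm. They are commonly solved by the singular value thresholding (SVT) algorithm [3], accelerated proximal gradient methods [2, 24], the alternating direction method of multipliers (ADMM) [9], or primal-dual splitting [5, 8, 25]. Each iteration of these *outer methods* calls for a partial singular value decomposition (SVD), which usually dominates the cost.

Successive matrices in such a run are close, so block methods can reuse the previous subspace. Liu, Wen and Zhang [17] derived a Gauss-Newton (GN) method for the symmetric low-rank product model $\min_X\|XX^{\mathrm T}-A\|_{\mathrm F}$. They obtained large speedups by running it, warm-started and with loose tolerances, inside three outer methods. Their theory concerns one fixed matrix and does not cover the coupled iteration. Related warm-start schemes appear in [15, 19, 26], and a single block iteration is reported to be often sufficient in practice [20, 23].

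The standard analysis of inexact outer methods controls each error separately. The errors must be summable [9, 20], decay at a prescribed rate [21], or pass a relative or absolute test [22, 16]. For example, the accelerated rate in [26] is proved with $t$ power steps at iteration $t$, while the experiments use three. With block size $r$ and relative gap $\eta$, block Krylov bounds [18] give about $r\eta^{-1/2}$ products per call, times a logarithm of the required accuracy.

Other approaches reduce the cost differently. Garber and Kaplan [10] show that exact low-rank decompositions suffice near a solution. Alternating least squares [12] works on a nonconvex factorization, and the hybrid method [14] secures global optimality through inexact proximal steps. A fixed number of warm-started inner steps is known to suffice for certain proximal maps that are computed from a convex dual problem [6]. The inner problem considered here is nonconvex.

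### 1.1. The Thresholding Subproblem.

Fix $\tau>0$. The thresholding operator $\mathcal S$ replaces each singular value $s$ of $B\in\mathbb R^{m\times n}$ by $(s-\tau)_+$. It is the proximal map of $\tau\|\cdot\|_*$. For any approximation $W^+$ to $\mathcal S(B)$, define the *defect* at a comparison matrix $W$ by

$$\varepsilon(W)=\tau\|W^+\|_*-\tau\|W\|_*+\langle B-W^+,\,W-W^+\rangle. \tag{1}$$

Then $W^+=\mathcal S(B)$ if and only if $\varepsilon(W)\le0$ for all $W$. Convergence proofs use this inequality mainly after summing it over the iterations with $W$ fixed. We therefore bound the sum of the defects and place no accuracy requirement on an individual call.

### 1.2. Contributions.

We prove that the defect of one GN step telescopes whenever the discarded part of $B$ has spectral norm at most $\tau$. The inequality has no remainder and needs neither a spectral gap nor proximity to a solution. From it we build an algorithm that takes one GN step per matrix and satisfies

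$$\mathbb E\sum_{t<T}\varepsilon_t(W)\le\frac\tau2\|W\|_*\qquad\text{for all }W\text{ and }T, \tag{2}$$

even when each matrix depends on the earlier outputs. The algorithm makes occasional calls to a probe, assumed correct here and implemented by the Lanczos method in Section 3. For convex problems with a primal-dual solution and constant step sizes, the consequences are as follows.

(a) SVT, ADMM and primal-dual splitting converge almost surely from every starting point. For the last two, the usual ergodic bound holds in expectation with the extra term $\tau\|W\|_*/(2T)$.

(b) For a nonnegative smooth loss, the accelerated method with gradually raised momentum has expected error $O(1/T^2)$. Its GN steps use $2r_*T+O(\log T)$ products in expectation, and it makes $O(\log T)$ probes. Here $r_*$ is the number of singular values of the optimal gradient above $(1-2\eta)\tau$.

(c) Suppose that strict complementarity holds, together with an error bound with constant $K$ in a ball around a unique solution. On the runs that stay in this ball, ADMM halves its mean-square error bound every $O(K^2+\ell^2)$ iterations, where $\ell$ is $1/\eta$ times a logarithm. The exact method has the bound $O(K^2)$, so the outer and inner difficulties add.

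In all cases the leading cost is two products per iteration for each singular value above $(1-\eta)\tau$. To the best of our knowledge, no earlier analysis gives these global guarantees with one block step per iteration.

### 1.3. Organization and notation.

Section 2 studies a single GN step. Section 3 presents the algorithms, Section 4 analyzes them, and Section 5 concludes.

We write $\|\cdot\|_2$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms, and $|W|=(W^{\mathrm T}W)^{1/2}$. The orthogonal projector onto a subspace $\mathcal V$ is $\mathcal P_{\mathcal V}$. A *product* is a multiplication of the current matrix $B$, or of $B^{\mathrm T}$, by a vector. Arithmetic is exact.

## 2. Properties of a Single Gauss-Newton Step.

The unit-step GN update of [17] is

$$X^+=AY-X(Y^{\mathrm T}AY-I)/2,\qquad Y=X(X^{\mathrm T}X)^{-1}.$$

Take $A=B^{\mathrm T}B$, and let $V$ be an orthonormal basis of a subspace $\mathcal V\subset\mathbb R^n$. If $H=V^{\mathrm T}AV$ is nonsingular, choose the scaling $X=VH^{1/2}$. Then $Y^{\mathrm T}AY=I$ and $X^+=B^{\mathrm T}U$, where $U=BVH^{-1/2}$ is an orthonormal basis of $B\mathcal V$. We threshold the approximation $U(X^+)^{\mathrm T}$ of $B$.

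In a form that needs no rank assumption, the *GN step* is

$$\mathcal U=B\mathcal V,\qquad N=\mathcal P_{\mathcal U}B,\qquad W^+=\mathcal S(N),\qquad \mathcal V^+=\operatorname{range}(N^{\mathrm T}). \tag{3}$$

For $k=\dim\mathcal V$, it costs at most $2k$ products and $O((m+n)k^2)$ further operations. With this scaling the step coincides with one sweep of subspace iteration in the form used in [11, 19, 26].

Let $E=B-N$ be the discarded part, and note that $E\mathcal V=\{0\}$. For $\theta\in(0,\tau)$, let $\mathcal V^\theta\subset\mathcal V^+$ be spanned by the right singular vectors of $N$ with singular values greater than $\theta$. We measure how much of $W$ a subspace misses by

$$\phi(\mathcal V,W)=\frac\tau2\langle I-\mathcal P_{\mathcal V},|W|\rangle\in\Big[0,\frac\tau2\|W\|_*\Big].$$

This quantity does not increase when $\mathcal V$ is enlarged.

**PROPOSITION 2.1.** *Let $\|E\|_2\le\omega\tau$ and $0\le p\le1-\theta^2/\tau^2$. Then for every $W$,*

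$$\varepsilon(W)\le\omega^2\phi(\mathcal V,W)-(1-p)\,\phi(\mathcal V^+,W)-p\,\phi(\mathcal V^\theta,W). \tag{4}$$

*Proof.* Let $W=\sum_is_iu_iv_i^{\mathrm T}$ be an SVD. For any matrix $G$ we have $u_i^{\mathrm T}Gv_i\le\tau/2+\|Gv_i\|_2^2/(2\tau)$, and hence

$$\langle G,W\rangle-\tau\|W\|_*\le\frac1{2\tau}\langle G^{\mathrm T}G-\tau^2I,\,|W|\rangle. \tag{5}$$

Take $G=B-W^+=(N-W^+)+E$. The columns of $N$ and $W^+$ lie in $\mathcal U$, and those of $E$ lie in $\mathcal U^\perp$. Thus $\langle G,W^+\rangle=\langle N-W^+,W^+\rangle=\tau\|W^+\|_*$, so the left side of (5) equals $\varepsilon(W)$. The same orthogonality gives

$$G^{\mathrm T}G=(N-W^+)^{\mathrm T}(N-W^+)+E^{\mathrm T}E.$$

The matrix $N-W^+$ is $N$ with its singular values clipped at $\tau$. Therefore

$$(N-W^+)^{\mathrm T}(N-W^+)\preceq\tau^2\mathcal P_{\mathcal V^\theta}+\theta^2(\mathcal P_{\mathcal V^+}-\mathcal P_{\mathcal V^\theta})\preceq\tau^2\big((1-p)\mathcal P_{\mathcal V^+}+p\,\mathcal P_{\mathcal V^\theta}\big).$$

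Since $E$ vanishes on $\mathcal V$, also $E^{\mathrm T}E\preceq\omega^2\tau^2(I-\mathcal P_{\mathcal V})$. Substitution into (5) gives (4). □

With $\omega=1$ and $p=0$, the bound (4) telescopes over any sequence of matrices, because $\phi$ does not involve $B$. With $p>0$, it telescopes in expectation if the weak directions are discarded with probability $p$.

To count the directions that must be added, let $r(C)$ be the number of singular values of $C$ above $\theta$, and set $\mu(C)=\sum_i(\sigma_i(C)-\theta)_+$. Neither quantity increases when $C$ is multiplied by an orthogonal projector.

**PROPOSITION 2.2.** *The following statements hold.*

(i) *$\mu(C')\ge\mu(C)-\sqrt{r(C)}\,\|C'-C\|_{\mathrm F}$ for all $C$ and $C'$.*

(ii) *If $\mathcal V'$ is $\mathcal V^+$ or $\mathcal V^\theta$, then $\mu(B\mathcal P_{\mathcal V'})\ge\mu(B\mathcal P_{\mathcal V})$.*

(iii) *If $\gamma>0$, $\|v\|_2=1$, $\|Ev\|_2\ge\theta+\gamma$ and $\mathcal V'=\mathcal V+\operatorname{span}\{v\}$, then $\mu(B\mathcal P_{\mathcal V'})\ge\mu(B\mathcal P_{\mathcal V})+\gamma$.*

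*Proof.* By von Neumann's trace inequality,

$$\mu(C)=\max\{\langle C,Z\rangle-\theta\|Z\|_*:\ \|Z\|_2\le1\}.$$

A maximizer is $Z_C=\sum_{\sigma_i(C)>\theta}u_iv_i^{\mathrm T}$, formed from the singular vectors of $C$. Using $Z_C$ as a trial matrix for $C'$ proves (i).

For (ii), we have

$$\mu(B\mathcal P_{\mathcal V'})\ge\mu(N\mathcal P_{\mathcal V'})=\mu(N)\ge\mu(N\mathcal P_{\mathcal V})=\mu(B\mathcal P_{\mathcal V}).$$

For (iii), we may assume $v\perp\mathcal V$, since projecting $v$ onto $\mathcal V^\perp$ and normalizing preserves $\mathcal V'$ and the hypothesis. Put $u=Ev/\|Ev\|_2\in\mathcal U^\perp$ and $Z=Z_{B\mathcal P_{\mathcal V}}$. The columns of $Z$ lie in $\mathcal U$ and its rows lie in $\mathcal V$. Hence $Z+uv^{\mathrm T}$ has spectral norm one and nuclear norm $\|Z\|_*+1$. As a trial matrix for $B\mathcal P_{\mathcal V'}$ it gives the value $\mu(B\mathcal P_{\mathcal V})+u^{\mathrm T}Bv-\theta$, and $u^{\mathrm T}Bv=\|Ev\|_2$. □

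## 3. A Gauss-Newton Method for a Sequence of Thresholding Problems.

Fix $\eta\in(0,1/4]$, and set

$$\theta=(1-\eta)\tau,\qquad\gamma=\eta\tau/4,\qquad q=1+\eta/2.$$

We will use the estimates

$$(1-\eta/4)^2\le1/q,\qquad \log q\ge1-1/q\ge\eta/3.$$

A *probe* of $E$ either returns a unit vector $v$ with $\|Ev\|_2\ge\theta+\gamma$, or certifies that $\|E\|_2\le\theta+2\gamma$. Algorithm 1 receives matrices $B_t$ and, for $t\ge1$, bounds $\delta_t\ge\|B_t-B_{t-1}\|_{\mathrm F}$. After the first iteration it probes only when the matrix has drifted or a direction has been discarded.

**Algorithm 1: Safeguarded one-step GN thresholding**

> Set $\mathcal V_0=\{0\}$, $\delta_0=0$ and $d=\infty$. For $t=0,1,2,\dots$:
>
> 1. Set $\mathcal V=\mathcal V_t$ and $d\leftarrow d+\delta_t$. If $d>\gamma$, repeatedly probe $(I-\mathcal P_{B_t\mathcal V})B_t$, adding each returned vector to $\mathcal V$, until a certificate is obtained; then set $d=0$.
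> 2. Apply (3) to $(B_t,\mathcal V)$ and output $W_{t+1}=W^+$.
> 3. Toss an independent coin. With probability $1-\eta$, *keep*: $\mathcal V_{t+1}=\mathcal V^+$. Otherwise *prune*: $\mathcal V_{t+1}=\mathcal V^\theta$. If $\mathcal V_{t+1}\ne\mathcal V^+$, set $d=\infty$.

The loop in step 1 ends because each returned vector enlarges $\mathcal V$.

A probe can be implemented by $s$ Lanczos steps on $E^{\mathrm T}E$ from a uniformly random unit vector. By [13, Theorem 4.2], the largest Ritz value is below $(1-\xi)\|E\|_2^2$ with probability at most $1.648\sqrt n\,e^{-(2s-1)\sqrt\xi}$. (The semidefinite case follows from the definite one by a vanishing shift.) Return the Ritz vector if it qualifies, and certify otherwise. Taking $\xi=\eta/4$ bounds the probability of a false certificate.

Thus $O(\eta^{-1/2}\log(2nj/\zeta))$ products make the $j$-th probe fail with probability at most $\zeta/(2j^2)$. Our theorems are stated for correct probes. With probability at least $1-\zeta$, the Lanczos version coincides for all time with the version in which false certificates are replaced by correct answers.

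Omitting the safeguards gives a parameter-free method.

**Algorithm 2: Plain one-step GN thresholding**

> Choose any $\mathcal V_0$. For $t=0,1,2,\dots$, apply (3) to $(B_t,\mathcal V_t)$, output $W_{t+1}=W^+$, and set $\mathcal V_{t+1}=\mathcal V^+$.

We next specify the outer methods. Consider

$$\min_W\ \tau\|W\|_*+f(W)+h(\mathcal AW), \tag{6}$$

where $f$ is convex with $L$-Lipschitz gradient, $h$ is closed, proper and convex, and $\mathcal A$ is linear. The objective is scaled so that the primal step size is one. The Lagrangian is

$$\mathcal L(W,y)=\tau\|W\|_*+f(W)+\langle\mathcal AW,y\rangle-h^*(y).$$

Each method below forms a matrix $B$ from its state $z$, receives an approximation $W^+$ to $\mathcal S(B)$, and updates the state.

**(PD)** *Primal-dual splitting* [5, 8, 25]. Let $\sigma>0$ and $L+\sigma\|\mathcal A\|^2<1$. The state is $z=(W,y)$, with $\|z\|^2=\|W\|_{\mathrm F}^2-2\langle\mathcal AW,y\rangle+\|y\|_2^2/\sigma$, and

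$$B=W-\nabla f(W)-\mathcal A^*y,\qquad y^+=\operatorname{prox}_{\sigma h^*}\big(y+\sigma\mathcal A(2W^+-W)\big).$$

The case $\mathcal A=0$, $h=0$ is the proximal gradient method.

**(DR)** *Douglas-Rachford splitting, that is, ADMM with a constant penalty.* This is the same recursion with $f=0$, $L=0$, $\mathcal A=I$ and $\sigma=1$. It depends on $(W,y)$ only through $B=W-y$, and $\|z\|=\|B\|_{\mathrm F}$, so we identify the state with $B$. Robust principal component analysis is the case in which $h$ is a multiple of the entrywise $\ell_1$ distance to the data.

**(SVT)** *The algorithm of* [3], for minimizing $\tau\|W\|_*+\frac12\|W\|_{\mathrm F}^2$ subject to $\mathcal AW=b$. Let $0<\sigma\|\mathcal A\|^2<2$. The state is $z=y$, with $\|z\|^2=\|y\|_2^2/\sigma$, and

$$B=\mathcal A^*y,\qquad y^+=y+\sigma(b-\mathcal AW^+).$$

In each case $B=\mathcal B(z)$ for a map $\mathcal B$ with some Lipschitz constant $L_{\mathcal B}$, and $z^+=\mathcal T(z,W^+)$ for a continuous map $\mathcal T$. The exact method is $\mathcal T_0(z)=\mathcal T(z,\mathcal S(\mathcal B(z)))$. Its fixed points form a set $\mathcal Z$ and correspond to the primal-dual solutions. The primal solution associated with $z^*\in\mathcal Z$ is $W^*=\mathcal S(\mathcal B(z^*))$.

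The next proposition records the usual one-step estimates with the defect retained.

**PROPOSITION 3.1.** *Let $z$ and $W^+$ be arbitrary.*

(i) *For any $B'$ and $W'=\mathcal S(B')$,*

$$\|W^+-W'\|_{\mathrm F}^2\le\varepsilon(W')+\langle B-B',W^+-W'\rangle. \tag{7}$$

(ii) *For (PD) and (DR), and any $z'=(W',y')$ with $y'\in\operatorname{dom}h^*$,*

$$\mathcal L(W^+,y')-\mathcal L(W',y^+)\le\varepsilon(W')+\langle z-z^+,z^+-z'\rangle+\frac L2\|W^+-W\|_{\mathrm F}^2. \tag{8}$$

(iii) *For each of the three methods there is $\beta>0$ such that, for all $z^*\in\mathcal Z$,*

$$\tfrac12\|z^+-z^*\|^2+\tfrac\beta2\|z^+-z\|^2\le\tfrac12\|z-z^*\|^2+\varepsilon(W^*). \tag{9}$$

*Proof.* For (i), insert $\tau\|W^+\|_*-\tau\|W'\|_*\ge\langle B'-W',W^+-W'\rangle$ into (1).

For (ii), add the four relations

$$\begin{aligned}
\tau\|W^+\|_*-\tau\|W'\|_*&=\varepsilon(W')+\langle W-W^+-\nabla f(W)-\mathcal A^*y,\ W^+-W'\rangle,\\
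f(W^+)-f(W')&\le\langle\nabla f(W),W^+-W'\rangle+\tfrac L2\|W^+-W\|_{\mathrm F}^2,\\
h^*(y^+)-h^*(y')&\le\langle(y-y^+)/\sigma+\mathcal A(2W^+-W),\ y^+-y'\rangle,\\
\langle\mathcal AW^+,y'\rangle-\langle\mathcal AW',y^+\rangle&=\langle\mathcal A(W^+-W'),y^+\rangle-\langle\mathcal AW^+,y^+-y'\rangle.
\end{aligned}$$

For (iii), the left side of (8) is nonnegative at $z'=z^*$. Expanding the inner product gives (9) with $\beta=1$ when $L=0$. For general (PD), use $\|z\|^2\ge(1-\sigma\|\mathcal A\|^2)\|W\|_{\mathrm F}^2$ to obtain $\beta=1-L/(1-\sigma\|\mathcal A\|^2)$.

For (SVT), the equation $\mathcal AW^*=b$ gives

$$\tfrac12\|z^+-z^*\|^2=\tfrac12\|z-z^*\|^2-\langle B-\mathcal B(z^*),W^+-W^*\rangle+\tfrac12\|z^+-z\|^2$$

and $\|z^+-z\|^2\le\sigma\|\mathcal A\|^2\|W^+-W^*\|_{\mathrm F}^2$. Now (7) yields (9) with $\beta=2/(\sigma\|\mathcal A\|^2)-1$. □

The fourth outer method minimizes $F=f+\tau\|\cdot\|_*$ when $L\le1$.

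**(APG)** *Accelerated proximal gradient* [2, 4]. Set $W_{-1}=W_0=0$, $a_{-1}=a_0=1$, and $a_t=\min\{qa_{t-1},\,a_{t-1}+\frac12\}$ for $t\ge1$. Then

$$Y_t=W_t+\frac{a_{t-1}-1}{a_t}(W_t-W_{t-1}),\qquad B_t=Y_t-\nabla f(Y_t).$$

The only change from the standard method is the cap $a_t\le qa_{t-1}$. It is inactive once $a_{t-1}\ge1/\eta$, and therefore for $t>t_0:=\lceil3\eta^{-1}\log(1/\eta)\rceil$.

We take $\delta_t=L_{\mathcal B}\|z_t-z_{t-1}\|$ for the first three methods. For (APG) we take $\delta_t=\|Y_t-Y_{t-1}\|_{\mathrm F}$, which is valid because $I-\nabla f$ is nonexpansive.

## 4. Convergence Analysis.

We state the four main results first and prove them in Subsections 4.1 to 4.4. Let $\varepsilon_t$ and $E_t$ be the defect and the discarded part at iteration $t$. Put $\phi_t(W)=\phi(\mathcal V_t,W)$ and $r_t=r(B_t)$. The symbol $\mathbb E_t$ denotes expectation given the history at the start of iteration $t$.

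The first theorem does not refer to an outer method. The inputs $B_t$ and $\delta_t$ may depend on the entire past. We assume only that each is a bounded random variable. This holds for the four methods above, since $\|W_{t+1}\|_{\mathrm F}\le\|B_t\|_{\mathrm F}$.

**THEOREM 4.1.** *Algorithm 1 satisfies*

$$\mathbb E_t\big[\varepsilon_t(W)+\phi_{t+1}(W)\big]\le\phi_t(W)/q \tag{10}$$

*for every $W$ determined at the start of iteration $t$. In particular, (2) holds. Define*

$$R_T=\mathbb E\sum_{t<T}r_t,\qquad\Gamma_T=\frac1\tau\,\mathbb E\Big[\mu(B_0)+\sum_{t=1}^{T-1}\big(1+\sqrt{r_{t-1}}+\sqrt{r_t}\big)\delta_t\Big].$$

*In expectation, the first $T$ iterations use at most $2R_T+8\Gamma_T/\eta^2$ products outside the probes, and at most $1+8\Gamma_T/\eta$ probes.*

For $z^*\in\mathcal Z$, define the energy

$$\Phi_t=\Phi_t(z^*)=\tfrac12\|z_t-z^*\|^2+\phi_t(W^*).$$

**THEOREM 4.2.** *Let $\mathcal Z\ne\emptyset$, and run (PD), (DR) or (SVT) from any $z_0$ with Algorithm 1 in place of $\mathcal S$.*

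(a) *Almost surely, $z_t$ converges to a point of $\mathcal Z$, and $W_t$ converges to the associated primal solution.*

(b) *For (PD) and (DR), let $\bar W_T$ and $\bar y_T$ be the averages of iterates $1,\dots,T$. For every $W$ and every nonempty bounded set $\mathcal Y\subset\operatorname{dom}h^*$,*

$$\mathbb E\sup_{y\in\mathcal Y}\big[\mathcal L(\bar W_T,y)-\mathcal L(W,\bar y_T)\big]\le\frac{\sup_{y\in\mathcal Y}\|z_0-(W,y)\|^2+\tau\|W\|_*}{2T}.$$

(c) *For every $z^*\in\mathcal Z$,*

$$\tau\Gamma_T\le\mu(B_0)+L_{\mathcal B}\sqrt{2\Phi_0/\beta}\,\big(\sqrt T+2\sqrt{R_T}\big).$$

*Statements (a) and (b) also hold, deterministically, for every run with Algorithm 2 in which $\|E_t\|_2\le\tau$ for all $t$.*

**THEOREM 4.3.** *Let $f\ge0$ be convex with $1$-Lipschitz gradient, and let $W^*$ minimize $F$. Run (APG) with Algorithm 1. For $T>t_0$,*

$$\mathbb E\,F(W_T)-F(W^*)\le\frac{2\big(\|W^*\|_{\mathrm F}^2+\tau\|W^*\|_*\big)}{(T-t_0)^2}.$$

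*Let $r_*$ be the number of singular values of $\nabla f(W^*)$ above $(1-2\eta)\tau$. In expectation, these $T$ iterations use at most $2r_*T+C\log T$ products outside the probes, and at most $C\log T$ probes. The constant $C$ depends only on $\eta$ and $f(0)/\tau^2$.*

For the last theorem, let $z^*\in\mathcal Z$ and $\rho>0$, and suppose that

$$\|z-z^*\|\le K\|z-\mathcal T_0(z)\|\qquad\text{whenever }\|z-z^*\|\le\rho. \tag{11}$$

Assume also *strict complementarity*: $\tau$ is not a singular value of $\mathcal B(z^*)$. We have $|\mathcal S(B)|^{1/2}=\psi(B^{\mathrm T}B)$, where $\psi(x)=(\sqrt x-\tau)^{1/2}$ for $x\ge\tau^2$ and $\psi(x)=0$ otherwise. This function is continuous, and it is analytic away from $\tau^2$. Hence there is a finite $M$ with

$$\tau\big\|\,|\mathcal S(\mathcal B(z))|^{1/2}-|W^*|^{1/2}\big\|_{\mathrm F}^2\le M\|z-z^*\|^2\qquad\text{whenever }\|z-z^*\|\le\rho. \tag{12}$$

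**THEOREM 4.4.** *Run (DR), or (PD) with $L=0$, with Algorithm 1. Assume (11) and strict complementarity. Let $\ell$ be the smallest even integer that is at least $6\eta^{-1}\log\big(8(1+M)(1+K)^2\big)$. The event $\Omega=\{\|z_t-z^*\|\le\rho\text{ for all }t\}$ has probability at least $1-2\Phi_0/\rho^2$, and*

$$\mathbb E\big[\|z_T-z^*\|^2\,\mathbf 1_\Omega\big]\le2\Phi_0\exp\Big(-\frac{T-\ell}{40(K+\ell)^2}\Big).$$

### 4.1. Accumulated Defect and Cost.

We first show that a certificate remains useful while the matrix drifts.

**LEMMA 4.5.** *Algorithm 1 satisfies $\|E_t\|_2\le(1-\eta/4)\tau$ for all $t$.*

*Proof.* We claim that $\|E_t\|_2\le\theta+2\gamma+d$ at step 2. Since $d\le\gamma$ there, the lemma follows.

The claim holds after a certificate. If no probe was made, then $t\ge1$ and $\mathcal V_t$ is the row space of the previous matrix $N$. With $Q=I-\mathcal P_{\mathcal V_t}$, this gives $B_{t-1}Q=E_{t-1}Q$. Since $E_t=E_tQ$,

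$$\|E_t\|_2\le\|B_tQ\|_2\le\|E_{t-1}\|_2+\delta_t.$$

The counter $d$ has also increased by $\delta_t$, so the claim follows by induction. □

Proposition 2.1 with $p=0$, together with the fact that the rows of $W_{t+1}$ lie in $\mathcal V^\theta$, now gives three pathwise relations:

$$\varepsilon_t\le\phi_t,\qquad\phi_{t+1}(W_{t+1})=0,\qquad\varepsilon_t\le\phi_t-\phi_{t+1}\ \text{ if coin }t\text{ says keep}. \tag{13}$$

*Proof of Theorem 4.1.* Apply Proposition 2.1 with $p=\eta$ and $\omega^2=1/q$ to the subspace used in step 2, which contains $\mathcal V_t$. The last two terms of (4) equal minus the average of $\phi_{t+1}(W)$ over the coin. This proves (10), and summation gives (2).

Let $J$ be the number of vectors added in the first $T$ iterations. We follow the nonnegative quantity $\mu(B)-\mu(B\mathcal P_{\mathcal V})$, which starts at $\mu(B_0)$. By Proposition 2.2, each added vector lowers it by at least $\gamma$, and steps 2 and 3 do not raise it. Passing from $B_{t-1}$ to $B_t$ raises it by at most $(\sqrt{r_{t-1}}+\sqrt{r_t})\delta_t$. Hence

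$$\gamma J\le\mu(B_0)+\sum_{t=1}^{T-1}\big(\sqrt{r_{t-1}}+\sqrt{r_t}\big)\delta_t. \tag{14}$$

Let $k_t$ be the dimension used in step 2. We have $\dim\mathcal V^+\le k_t$ and $\dim\mathcal V^\theta\le r_t$. The average of $\dim\mathcal V_{t+1}$ over the coin is therefore at most $(1-\eta)k_t+\eta r_t$. It follows that

$$\mathbb E\sum_{t<T}k_t\le\mathbb EJ+(1-\eta)\,\mathbb E\sum_{t<T}k_t+\eta R_T.$$

Thus $2\,\mathbb E\sum_{t<T}k_t\le2R_T+2\,\mathbb EJ/\eta\le2R_T+8\Gamma_T/\eta^2$. This count includes the products that form $B_t\mathcal V$ in step 1, since step 2 reuses them.

Exactly $J$ probes return a vector. A certificate is requested at $t=0$, after a pruning that lowers the dimension, or after a drift greater than $\gamma$ since the last certificate. There are at most $J$ such prunings. The number of probes is therefore at most $1+2J+\sum_{t<T}\delta_t/\gamma$. By (14), its expectation is at most $1+8\Gamma_T/\eta$. □

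### 4.2. Global Convergence.

*Proof of Theorem 4.2.* Combining (9) and (10), we obtain for each $z^*\in\mathcal Z$

$$\mathbb E_t\Big[\Phi_{t+1}+\frac\beta2\|z_{t+1}-z_t\|^2\Big]\le\Phi_t-\frac\eta3\phi_t(W^*). \tag{15}$$

Hence $\mathbb E\sum_t\|z_{t+1}-z_t\|^2\le2\Phi_0/\beta$, and the Cauchy-Schwarz inequality gives (c).

For (b), the right side of (8) is at most $\varepsilon(W')+\frac12\|z-z'\|^2-\frac12\|z^+-z'\|^2$. Sum this over $t$ with $z'=(W,y)$ and use convexity. The defects do not depend on $y$, so we can take the supremum over $y$ and then apply (2).

For (a), we begin with the standard stochastic Fejér argument [7]. By (15), $\Phi_t(z^*)$ is a nonnegative supermartingale. The following therefore hold almost surely:

- $\Phi_t(z^*)$ converges for every $z^*$ in a countable dense subset of $\mathcal Z$;
- $z_{t+1}-z_t\to0$;
- there are times $t_j\to\infty$ at which at least $j$ consecutive coins say keep.

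Fix such an outcome. The sequences $z_t$ and $W_t$ are bounded. The functions $z^*\mapsto\Phi_t(z^*)$ are then equicontinuous, so $\Phi_t(z^*)$ converges for every $z^*\in\mathcal Z$.

Pass to a subsequence with $z_{t_j}\to\hat z$, and put $\hat W=\mathcal S(\mathcal B(\hat z))$. For each fixed $i$, also $z_{t_j+i}\to\hat z$. For fixed $l$ and large $j$, the last relation in (13) gives $\sum_{i<l}\varepsilon_{t_j+i}(\hat W)\le\frac\tau2\|\hat W\|_*$. By (7),

$$\limsup_{j\to\infty}\ \min_{i<l}\|W_{t_j+i+1}-\hat W\|_{\mathrm F}^2\le\frac{\tau\|\hat W\|_*}{2l}.$$

Since $l$ is arbitrary, there are times $s_j\to\infty$ with $z_{s_j}\to\hat z$ and $W_{s_j+1}\to\hat W$. Continuity of $\mathcal T$ gives $\hat z=\mathcal T(\hat z,\hat W)$, so $\hat z\in\mathcal Z$.

By (13), $\phi_{s_j+1}(W_{s_j+1})=0$, and hence $\phi_{s_j+1}(\hat W)\to0$. The convergent sequence $\Phi_t(\hat z)$ thus has limit zero, which gives $z_t\to\hat z$. Finally, (7) and $\varepsilon_t(\hat W)\le\phi_t(\hat W)\to0$ give $W_t\to\hat W$.

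For Algorithm 2 with $\|E_t\|_2\le\tau$, Proposition 2.1 gives $\varepsilon_t\le\phi_t-\phi_{t+1}$ for every $t$. Then (2), (13) and (15) hold without expectations, with the last term of (15) omitted. The proofs of (a) and (b) used nothing more. □

### 4.3. Accelerated Convergence.

*Proof of Theorem 4.3.* Put $\Delta_t=F(W_t)-F(W^*)$. The first two relations in the proof of (8) give, for every $W'$,

$$F(W_{t+1})-F(W')\le\varepsilon_t(W')+\langle Y_t-W_{t+1},W_{t+1}-W'\rangle+\tfrac12\|W_{t+1}-Y_t\|_{\mathrm F}^2. \tag{16}$$

By (13) and $W_0=0$, we have $\varepsilon_t(W_t)\le0$.

Let $Z_t=W_{t-1}+a_{t-1}(W_t-W_{t-1})$, so that $Z_{t+1}-Z_t=a_t(W_{t+1}-Y_t)$. Add (16) at $W'=W_t$ with weight $a_t(a_t-1)$ and at $W'=W^*$ with weight $a_t$. The result is

$$a_t^2\Delta_{t+1}+\tfrac12\|Z_{t+1}-W^*\|_{\mathrm F}^2\le a_t(a_t-1)\Delta_t+\tfrac12\|Z_t-W^*\|_{\mathrm F}^2+a_t\varepsilon_t(W^*).$$

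We have $a_t(a_t-1)\le(a_t-\frac12)^2\le a_{t-1}^2$. Moreover, (10) and $a_t\le qa_{t-1}$ give

$$\mathbb E\,a_t\varepsilon_t(W^*)\le\mathbb E\big[a_{t-1}\phi_t(W^*)-a_t\phi_{t+1}(W^*)\big].$$

Summing, and using $a_0=1$ and $Z_0=0$, we obtain for $t\ge1$

$$\mathbb E\big[a_{t-1}^2\Delta_t+\tfrac12\|Z_t-W^*\|_{\mathrm F}^2\big]\le\tfrac12\big(\|W^*\|_{\mathrm F}^2+\tau\|W^*\|_*\big). \tag{17}$$

Since $a_{T-1}\ge(T-t_0)/2$, the rate follows.

We now estimate the cost. Below, $C$ denotes constants that depend only on $\eta$ and $f(0)/\tau^2$. Taking $W'=W_t$ in (16) gives

$$F(W_{t+1})+\tfrac12\|W_{t+1}-W_t\|_{\mathrm F}^2\le F(W_t)+\tfrac12\|Y_t-W_t\|_{\mathrm F}^2\le F(W_t)+\tfrac12\|W_t-W_{t-1}\|_{\mathrm F}^2.$$

Thus $\tau\|W_t\|_*\le F(W_t)\le f(0)$ on every path, and likewise $\tau\|W^*\|_*\le f(0)$. Since $a_{t-1}\ge\eta t/2$ and $W_t-W_{t-1}=(Z_t-W_{t-1})/a_{t-1}$, (17) implies

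$$\mathbb E\big[\Delta_t+\|W_t-W_{t-1}\|_{\mathrm F}^2+\delta_t^2\big]\le C\tau^2/t^2\qquad(t\ge1). \tag{18}$$

Let $G=-\nabla f(W^*)$, so that $\|G\|_2\le\tau$ and $\langle G,W^*\rangle=\tau\|W^*\|_*$. Let $Q$ project onto the orthogonal complement of the leading $r_*$ right singular vectors of $G$. Then $G^{\mathrm T}G\preceq\tau^2(I-2\eta Q)$. Convexity and smoothness of $f$, followed by (5), give

$$\begin{aligned}\Delta_t&\ge\tfrac12\|\nabla f(W_t)+G\|_{\mathrm F}^2+\tau\|W_t\|_*-\langle G,W_t\rangle\\&\ge\tfrac12\|\nabla f(W_t)+G\|_{\mathrm F}^2+\eta\tau\langle Q,|W_t|\rangle.\end{aligned}$$

In particular, $\|W_tQ\|_{\mathrm F}^2\le\|W_t\|_2\langle Q,|W_t|\rangle\le C\Delta_t$. Since $I-\nabla f$ is nonexpansive,

$$e_t:=\|(B_t-G)Q\|_{\mathrm F}\le\|Y_t-W_t\|_{\mathrm F}+\|\nabla f(W_t)+G\|_{\mathrm F}+\|W_tQ\|_{\mathrm F}.$$

By (18), $\mathbb Ee_t^2\le C\tau^2/t^2$. Weyl's inequalities give

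$$\sigma_{r_*+j}(B_t)\le\sigma_j(B_tQ)\le(1-2\eta)\tau+e_t/\sqrt j.$$

Therefore $r_t\le r_*+e_t^2/(\eta\tau)^2$, and $\mathbb Er_t\le r_*+C/t^2$ for $t\ge1$.

Finally, $\|\nabla f\|_{\mathrm F}^2\le2f$ because $f\ge0$. This bounds $r_0$, $r_*$ and $\mu(B_0)/\tau$ by $C$. Hence $R_T\le r_*T+C$. By (18) and the Cauchy-Schwarz inequality, $\Gamma_T\le C\log T$. Theorem 4.1 completes the proof. □

### 4.4. Linear Rate of Convergence.

A single inexact step need not resemble the exact one. We therefore compare $\ell$ consecutive steps with one long implicit step.

*Proof of Theorem 4.4.* Here $\beta=1$. The bound on the probability of $\Omega$ is the maximal inequality for the nonnegative supermartingale $\Phi_t$.

Let $z''$ be any state, $z'=\mathcal T_0(z'')$ and $W'=\mathcal S(\mathcal B(z''))$. Apply (8) to a step $z\to z^+$ with comparison point $z'$, and to the exact step $z''\to z'$ with comparison point $z^+$. The left sides cancel on addition, so

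$$\langle(z-z^+)-(z''-z'),\ z^+-z'\rangle\ge-\varepsilon(W'). \tag{19}$$

For exact steps this says that $\mathcal T_0$ is firmly nonexpansive. Hence $\mathcal T_0=(I+\mathcal F)^{-1}$ for a maximal monotone operator $\mathcal F$, and $(I+\ell\mathcal F)^{-1}$ is everywhere defined, nonexpansive and fixes $z^*$ [1, Chapter 23].

Suppose that $\|z_t-z^*\|\le\rho$. Choose

$$z'=(I+\ell\mathcal F)^{-1}z_t,\qquad g=(z_t-z')/\ell,\qquad z''=z'+g.$$

Then $\mathcal T_0(z'')=z'$. The point $z''$ lies between $z'$ and $z_t$, so $\|z''-z^*\|\le\|z_t-z^*\|$. Using (11), (12) and the identity $\phi(\mathcal V,W)=\frac\tau2\|(I-\mathcal P_{\mathcal V})|W|^{1/2}\|_{\mathrm F}^2$, we obtain

$$\|z_t-z^*\|\le(K+\ell)\|g\|,\qquad\phi_t(W')\le2(1+M)\Phi_t. \tag{20}$$

For $0\le i<\ell$, put $d_i=z_{t+i}-z_{t+i+1}$. Let $S=\sum_i\|d_i\|$ and $D=\sum_i\|d_i\|^2$, so that $S^2\le\ell D$. The vector $z_{t+i+1}-z'$ differs from $\ell g$ by at most $S$ in norm. Thus (19) gives

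$$\ell\|g\|^2\le\varepsilon_{t+i}(W')+\|d_i\|\,(\ell\|g\|+S)+S\|g\|.$$

Multiply by $w_i=\min\{1,q^{i-\ell/2}\}$ and sum. Since $w_i\le1$ and $\sum_iw_i\ge\ell/2$,

$$\tfrac12\ell^2\|g\|^2\le\sum_iw_i\varepsilon_{t+i}(W')+2\ell S\|g\|+S^2.$$

Since $w_i\le qw_{i-1}$, (10) bounds the conditional expectation of the sum by $q^{-\ell/2}\phi_t(W')$. The choice of $\ell$ ensures $q^{\ell/2}\ge8(1+M)(1+K)^2$. Using (20) and $2\ell S\|g\|\le\frac14\ell^2\|g\|^2+4S^2$, we get

$$\ell^2\|g\|^2\le\frac{\Phi_t}{(1+K)^2}+20\ell\,\mathbb E_tD\le\frac{\ell^2\Phi_t}{(K+\ell)^2}+20\ell\,\mathbb E_tD.$$

Set $c=\ell/(40(K+\ell)^2)$. The first bound in (20) now gives

$$\tfrac12\mathbb E_tD\ge c\big(\|z_t-z^*\|^2-\Phi_t\big)=c\big(\Phi_t-2\phi_t(W^*)\big).$$

Summing (15) over the $\ell$ steps, and noting that $2c\le\eta/3$, we conclude that

$$\mathbb E_t\Phi_{t+\ell}\le\Phi_t-\tfrac12\mathbb E_tD-\tfrac\eta3\phi_t(W^*)\le(1-c)\Phi_t.$$

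Let $\Omega_j\supset\Omega$ be the event that $z_0,z_\ell,\dots,z_{j\ell}$ lie in the ball. By induction, $\mathbb E[\Phi_{j\ell}\mathbf 1_{\Omega_j}]\le(1-c)^j\Phi_0$. Take $j=\lfloor T/\ell\rfloor$ and use the supermartingale property for the remaining steps. □

### 4.5. Discussions on Convergence Results.

By Theorems 4.1 and 4.2(c), the expected cost for (PD), (DR) and (SVT) is $2R_T+O(\sqrt{T+R_T})$ products and $O(\sqrt{T+R_T})$ probes. Each of these probes costs $O(\eta^{-1/2}\log(2nT/\zeta))$ products. The leading term contains neither the factor $\eta^{-1/2}$ nor a logarithm of the accuracy. The parameter $\eta$ need not be related to a gap in any spectrum. A small $\eta$ counts fewer singular values below the threshold, but the lower-order term carries the factor $\eta^{-2}$ and can dominate in short runs.

Semidefinite programs are covered through an exact penalty. Consider minimizing $\langle C,W\rangle$ subject to $\mathcal AW=b$ and $W\succeq0$, with symmetric data. Suppose that there is a primal-dual solution with slack $Z=C+\mathcal A^*y^*\succeq0$, and that $\|Z\|_2<2\tau$. Use (6) over square matrices, with $f(W)=\langle C-\tau I,W\rangle$ and $h$ the indicator of $\{b\}$. On the feasible set the objective equals

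$$\tau\|W\|_*-\langle\tau I-Z,W\rangle-\langle b,y^*\rangle.$$

The first two terms have a nonnegative sum. It vanishes exactly when every singular pair $(u,v)$ of $W$ with positive singular value satisfies $u=v\in\ker Z$. The two problems therefore have the same solutions.

The results have limits. The threshold and step sizes are constant, so continuation and increasing penalties are not covered. We count products with $B_t$, and not the cost of forming $B_t$ or of the other proximal maps. For Algorithm 2, the condition $\|E_t\|_2\le\tau$ is a hypothesis. The proofs use the scaling of Section 2 and make no claim about the unscaled GN recursion. We report no numerical experiments.

## 5. Concluding Remarks.

The experiments of Liu, Wen and Zhang suggested that a loosely converged, warm-started GN iteration can stand in for the SVD inside first-order methods. We have shown that one scaled step per iteration is enough for the convex methods considered here, when it is combined with occasional probes and random pruning. The reason is inequality (4): the defect of a step is paid for by an improvement of the subspace relative to the comparison matrix, and the total payment is at most $\frac\tau2\|W\|_*$ in expectation. It remains open whether the factor $\eta^{-2}$ in the lower-order cost is necessary, and whether a similar inequality holds when the threshold varies.
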